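# A Uniform Concentration Bound for Region Merging, Asymptotically Exact for Wide Irregular Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the test that decides whether two adjacent regions of an image should be merged, in the model of Fiorio and Nock, where each grey level is a sum of independent bounded variables. An algorithm chooses its regions after seeing the data, so its test needs a bound that holds for all pairs of regions at once. We prove such a bound, with a threshold that depends on the two areas and the two perimeters. The unknown shape of a wide region costs an error of order $(\ln w)^{3/4}/w$ on its mean, where the width $w$ is the area divided by the perimeter. We then show that the threshold is exact to first order, leading constants included, among thresholds that depend only on areas and perimeters and are nondecreasing in the latter. This is proved for wide regions with much longer perimeters than squares of equal area, which fill a small part of a square image and are not too small for the chosen risk. Given a table independent of the image, the test fits in a linear-time segmentation algorithm.

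## 1 Introduction

Region merging segments an image $I$ by starting from its pixels and joining adjacent regions whose averages are close. The difficulty is to say how close. The regions submitted to the test have been shaped by the noise, and their averages fluctuate more than those of regions fixed in advance.

Fiorio and Nock [8] treated this as a problem of concentration. Their main theorem bounds the tail of the merging statistic, under a side condition on the parameters, with a factor that counts regions of a given size. For large regions, the threshold they derive on the difference of averages is of order $\sigma\sqrt{\ln g_I}$. Here $\sigma$ is the noise level and $g_I$ is the number of observed grey levels, so the threshold does not decrease as the regions grow. Nock and Nielsen [14] later used the bounded difference inequality for a fixed pair, and obtained a smaller threshold by counting histograms. We shall see that this smaller threshold is not valid for all pairs at once.

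Other work takes geometry into account. Multiscale tests [6, 16] pay a term $\sqrt{2\ln(|I|/|R|)}$ for the position of $R$, but concern intervals or rectangles. Counting regions through their boundary edges, as in [7], gives an error of order $\sigma/\sqrt w$ on the mean of a region of width $w$, up to a logarithmic factor. For Gaussian noise, the theorem of Ding and Wirth [5], which goes back to Leighton and Shor [12] and to Talagrand's chaining, gives $\sigma(\ln|I|)^{3/4}/w$. Zhang [17] has extended it to a directional perimeter. Cheng, Otto and Palmieri [3] have found the leading asymptotics of its analogue for Euclidean polygons, and they localise it to curves of given diameter.

In this paper, we show that for two wide regions of area $a$ and width $w$, at a fixed risk, it suffices to allow a difference of averages of order

$$\sigma\left(\sqrt{\frac{\ln(|I|/a)}{a}}+\frac{(\ln w)^{3/4}}{w}\right).$$

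The logarithm in the second term involves the width, which can be far smaller than the diameter of the region or the size of the image. The bound covers unequal regions, regions with holes, and every distribution of the model. In the range described in the abstract, we also show that the leading coefficients of both terms are the best possible.

The next section recalls the model. We then prove the bound (Theorem 1) and its optimality (Theorem 2). Finally, we explain how the test is computed.

## 2 The Model of Image Generation

The image $I$ is a rectangle of $\mathbb Z^2$. A *region* is a nonempty 4-connected subset of $I$. Two regions are *adjacent* if they are disjoint and joined by an edge. As in [8], the ideal image $I^*$ is partitioned into true regions, and:

- the grey level of pixel $x$ is $p_x=p_{x,1}+\dots+p_{x,Q}$, where all the $p_{x,q}$ are independent and take values in $[0,g/Q]$;
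- $\mathbf E p_x$ is constant on each true region, and differs between adjacent true regions.

We put $\sigma=g/(2\sqrt Q)$, $\xi_{x,q}=(p_{x,q}-\mathbf Ep_{x,q})/\sigma$ and $\xi_x=\sum_q\xi_{x,q}$. For a field $u$ and a set $A$, we write $u(A)=\sum_{x\in A}u_x$.

The proofs use a larger class of noises. Order the pairs $(x,q)$ pixel by pixel. Call an adapted array $(D_{x,q})$ *admissible* if, given the past, each term has mean zero and lies in an interval of length $2/\sqrt Q$ determined by the past. Thus $\xi$ is admissible. Put $D_x=\sum_qD_{x,q}$, and $D_x=0$ outside $I$. Hoeffding's lemma gives

$$\mathbf E[e^{tD_x}\mid\text{past of }x]\le e^{t^2/2}\qquad(t\in\mathbb R).\tag{1}$$

For a function $F$ of the field, $\mathbf E^*F$ denotes the supremum of $\mathbf EF(D)$ over admissible $D$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 3 A uniform merging test in $I$

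Let $\bar R$ be the average grey level of $R$. The statistic of [8] is the increase of intra-region variability caused by a merge:

$$\Delta_i(R,R')=\frac hQ(\bar R-\bar R')^2,\qquad h=\frac{|R||R'|}{|R|+|R'|}.$$

We also use the linear form

$$Z(R,R')=\sqrt h\left(\frac{\xi(R)}{|R|}-\frac{\xi(R')}{|R'|}\right),$$

whose coefficient vector has Euclidean norm 1. If $R$ and $R'$ lie in one true region, then $\Delta_i=g^2Z^2/(4Q^2)$.

**Definition 1** *Let $A\subset\mathbb Z^2$ be finite and nonempty.*

- *Its boundary $\partial A$ is the set of edges of $\mathbb Z^2$ with exactly one endpoint in $A$. Its width is $w(A)=|A|/|\partial A|$.*
- *For a square $S$, let $\|u\|_S=\max_{\emptyset\ne A\subseteq S}|u(A)|/|\partial A|$. We write $\|u\|_k$ when $S=\{0,\dots,k-1\}^2$.*
- *For $w>0$, let $M(w)=\mathbf E\|G\|_{\lceil w\rceil}$, where $G$ is a field of independent standard normal variables.*
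- *Let $\lambda(w)=\ln(e+w)$ and $\rho(w)=\sqrt{\lambda(w)}\,\ln(e\lambda(w))$.*

We have $4\sqrt{|A|}\le|\partial A|\le4|A|$, so $\|\cdot\|_S$ is convex and $\frac14$-Lipschitz. The function $M$ is nondecreasing. Ding and Wirth [5, Theorem 1.6, Proposition 2.2 and (11)] prove that

$$c\,\lambda(w)^{3/4}\le M(w)\le C\lambda(w)^{3/4}.\tag{2}$$

They maximise over connected sets, which gives the same value of $\|G\|_k$. In particular $\rho=o(M)$ as $w\to\infty$.

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Put $\Lambda=M+C_0\rho$ and fix $0<\delta<1$. For regions of areas $a,a'$ and widths $w,w'$, let*

$$T=\sqrt{2\ln\frac{|I|}{h\delta}}+\sqrt h\left(\frac{\Lambda(w)}{w}+\frac{\Lambda(w')}{w'}\right),\qquad\tau=\frac{g^2T^2}{4Q^2}.\tag{3}$$

*With probability at least $1-\delta$, every pair of adjacent regions satisfies $|Z(R,R')|<T$. In particular,*

$$\Pr\big[\exists\text{ adjacent }R,R'\text{ in one true region}:\ \Delta_i(R,R')\ge\tau\big]\le\delta.$$

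No condition is imposed on $g$, $Q$ or the regions. We compare this result with [8] through thresholds, not exponents. The exponent in [8] exceeds the one that the central limit theorem allows for a fixed pair by a factor $(a+a')^2/(aa')$, so it cannot be separated from its counting factor.

The proof uses four lemmas. The first follows the transportation method of Marton [13], and is close to Augeri's mean-field bound [1].

**Lemma 1** *Let $F,F_1,\dots,F_n$ be $r$-Lipschitz, let $D$ be admissible, and let $t\ge0$. Then $\Pr[F(D)\ge\mathbf E^*F+rt]\le e^{-t^2/2}$. Consequently,*

$$\mathbf E^*(F-\mathbf E^*F-rt)_+\le2re^{-t^2/2},\tag{4}$$

$$\mathbf E^*\max_iF_i\le\max_i\mathbf E^*F_i+r(\sqrt{2\ln n}+2).\tag{5}$$

**Proof:** Let $A$ be the event in question. We may assume $\Pr[A]>0$, and we put $\nu=\Pr[\,\cdot\mid A]$. Let $\mu_{x,q}$ be a bounded version of the conditional mean of $D_{x,q}$ given the past, under $\nu$. Under $\nu$, the array $D-\mu$ is admissible. Under the original law, Hoeffding's lemma gives $\mathbf EW\le1$ for

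$$W=\exp\sum_{x,q}Q\big(\mu_{x,q}D_{x,q}-\mu_{x,q}^2/2\big).$$

With $\mu_x=\sum_q\mu_{x,q}$, the Jensen and Cauchy–Schwarz inequalities give

$$\ln\frac1{\Pr[A]}\ge\ln\mathbf E_\nu W\ge\mathbf E_\nu\ln W=\frac Q2\mathbf E_\nu\sum_{x,q}\mu_{x,q}^2\ge\frac12\mathbf E_\nu\sum_x\mu_x^2.$$

Therefore

$$\mathbf E^*F+rt\le\mathbf E_\nu F(D)\le\mathbf E_\nu F(D-\mu)+r\sqrt{2\ln(1/\Pr[A])}.$$

The first term on the right is at most $\mathbf E^*F$, which proves the tail bound. Integrating it gives (4), and a union bound followed by integration gives (5). $\square$

Convex comparison of sub-Gaussian vectors with Gaussian ones is known up to a constant factor [10]. See [4] for a sharp constant in one dimension and for replacement along a martingale. We need a factor close to 1 for block sums, and prove this directly.

**Lemma 2** *Let $D$ satisfy (1), and let $B_1,\dots,B_n$ be disjoint sets of $b^2$ pixels each. Let $\gamma_1,\dots,\gamma_n$ be independent standard normal variables. For every convex Lipschitz $\Psi$,*

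$$\mathbf E\Psi\big(D(B_1),\dots,D(B_n)\big)\le\mathbf E\Psi\big((b+1)\gamma_1,\dots,(b+1)\gamma_n\big).$$

**Proof:** First, suppose that $\mathbf Ee^{tX}\le e^{t^2/2}$ for all $t$, and let $\gamma$ be an independent standard normal variable. For $v>1$ and $v'=v^2/(v-1)$, we claim that every convex Lipschitz $f$ satisfies

$$\mathbf Ef(X+\sqrt v\gamma)\le\mathbf Ef(\sqrt{v'}\gamma).\tag{6}$$

Both variables are centred, so it suffices to treat $f(y)=(y-z)_+$. Let $\varphi_v$ be the $N(0,v)$ density, $\theta=z/v$ and $U(x)=\mathbf Ef(x+\sqrt v\gamma)$. Then $U''(x)=\varphi_v(z-x)\le\varphi_v(z)e^{\theta x}$. Integrating twice and taking expectations gives

$$\mathbf EU(X)-U(0)\le\varphi_v(z)\frac{e^{\theta^2/2}-1}{\theta^2}=\frac{\varphi_v(z)}2\int_0^1e^{\theta^2r/2}\,dr,$$

the case $\theta=0$ following by continuity. The heat equation and the substitution $y=v^2/(v-r)$ give

$$\mathbf Ef(\sqrt{v'}\gamma)-U(0)=\frac12\int_v^{v'}\varphi_y(z)\,dy=\frac{\varphi_v(z)}2\int_0^1(y/v)^{3/2}e^{\theta^2r/2}\,dr.$$

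Since $y\ge v$, this proves (6).

Second, add $\sqrt{b+1}\,\gamma_i$ to each $D(B_i)$. By Jensen's inequality, this cannot decrease $\mathbf E\Psi$. Now remove the variables $D_x$ from last to first. For $x\in B_i$, apply (6) conditionally on the past of $x$ and on the other Gaussian coordinates. The Gaussian variance $v$ in coordinate $i$ grows by $v/(v-1)\le1+1/b$. It ends at no more than $b+1+b^2(1+1/b)=(b+1)^2$, and one more use of Jensen's inequality concludes. $\square$

Let $u^{(j)}$ be the field obtained by summing $u$ over blocks of side $2^j$ and dividing by $2^j$.

**Lemma 3** *Let $\ell=2^jk$ and $\eta=j\sqrt{2\ln(2\ell^2)}$. For every field $u$ and every square $B$ of side $\ell$,*

$$\|u^{(j)}\|_k\le\|u\|_\ell,\qquad M(\ell)\le M(k)+\eta,\qquad\mathbf E^*\|\cdot\|_B\le(1+2^{-j})M(k)+\eta.$$

*In particular, $M(w)\le C\lambda(w)^{3/2}$, without appeal to (2).*

**Proof:** The first inequality follows by restricting the maximum to unions of blocks. For the others, we show that

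$$\|u\|_{2k}\le\|u^{(1)}\|_k+\max|u_x|,\tag{7}$$

the maximum being over the square of side $2k$.

Given $A$ in this square and $d\in\{0,1\}^2$, let $A_d=\{y:2y+d\in A\}$. Each edge of $\partial A_d$ corresponds to a straight path of two edges, one of which is in $\partial A$. Each edge lies on two such paths. Hence $\sum_d|\partial A_d|\le2|\partial A|$. Summing over the $2\times2$ blocks $B'$, we get

$$\Big|\sum_{B'}\frac{|A\cap B'|}4u(B')\Big|=\frac12\Big|\sum_du^{(1)}(A_d)\Big|\le\|u^{(1)}\|_k\,|\partial A|.$$

The difference $u(A\cap B')-|A\cap B'|u(B')/4$ vanishes unless $A$ splits $B'$. In that case it is at most $2\max|u_x|$ in absolute value, and $B'$ contains at least two edges of $\partial A$. This proves (7).

Iterate (7) $j$ times. When $u$ satisfies (1), each entry of $u^{(i)}$ is sub-Gaussian with variance proxy 1, so each maximum has expectation at most $\sqrt{2\ln(2\ell^2)}$. It remains to note that $G^{(j)}$ has the law of $G$, and that $\mathbf E\|D^{(j)}\|_k\le(1+2^{-j})M(k)$ by Lemma 2. Taking $k=1$ gives the last assertion. $\square$

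The next lemma shows that the relevant scale of a region is its width. Its count of coarse shapes is in the tradition of [9].

**Lemma 4** *There is an absolute constant $C_1$ such that the following holds with $\Lambda_1=M+C_1\rho$. Let $\alpha\ge1$, let $S$ be a square of side at most $4\sqrt\alpha$, and put*

$$Y_{\alpha,S}(u)=\max_R\big(|u(R)|-\Lambda_1(w(R))\,|\partial R|\big)_+,$$

*where $R$ ranges over the regions meeting $S$ with $\alpha\le|R|<2\alpha$. Then $\mathbf E^*Y_{\alpha,S}\le C\sqrt\alpha$.*

**Proof:** Fix a power of two $P$, and consider the regions with $P\le|\partial R|<2P$. If there are any, then $P>2\sqrt\alpha$. With $w_0=\alpha/(2P)$, they satisfy $w_0<w(R)<4w_0$.

Write $\lambda,\rho$ for $\lambda(w_0),\rho(w_0)$. Choose $j$ with $4\lambda\le2^j<8\lambda$, and put $\ell=2^j\lceil w_0\rceil$. Then $\ell\ge\lambda w(R)$ and $\ln\ell\le C\lambda$.

First, consider one square $B$ of side $\ell$. Lemma 3 gives $\mathbf E^*\|\cdot\|_B\le M(w_0)+C\rho$. By (4) with $r=1/4$ and $t=2\sqrt{\ln\ell}$, there is a positive $\kappa\le M(w_0)+C\rho$, not depending on $B$, such that $F_B(u)=4\ell^2(\|u\|_B-\kappa)_+$ satisfies $\mathbf E^*F_B\le2$. Since $|\partial A|\le4\ell^2$ for $A\subseteq B$,

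$$|u(A)|\le\kappa|\partial A|+F_B(u)\qquad(A\subseteq B).\tag{8}$$

Second, we cut $R$ into blocks. Consider the $\ell$ grids of mesh $\ell$ with origins $(i,i)$, $0\le i<\ell$. Each edge of $\mathbb Z^2$ is cut by exactly one of them, and $R$ has at most $2|R|$ internal edges. For some grid, therefore,

$$\sum_B|\partial(R\cap B)|\le|\partial R|+4|R|/\ell\le(1+4/\lambda)|\partial R|.\tag{9}$$

Put $\kappa'=(1+4/\lambda)\kappa$. By the last assertion of Lemma 3, $\kappa'\le M(w_0)+C\rho$.

Third, we count the blocks that $R$ meets. Suppose there are more than nine. For each such block $B$, the region contains a path from $B$ to the outside of the concentric square $B^+$ of side $3\ell$. This path meets at least $\ell$ rows or $\ell$ columns of $B^+$. Each of these lines is contained in $R$ or contains an edge of $\partial R$. Hence

$$\ell\le\frac{|R\cap B^+|}{3\ell}+\#\{\text{edges of }\partial R\text{ in }B^+\}.$$

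The squares $B^+$ overlap at most nine times, and $|R|/\ell\le|\partial R|$. Summing over $B$ shows that there are at most $12|\partial R|/\ell$ such blocks. In all cases, $R$ meets at most $m=9+\lceil24P/\ell\rceil$ blocks.

These blocks form a connected family, so they are covered by a walk of $2m$ steps that starts at a block meeting $S$. Call a grid together with such a walk a *chart*. At most $m^2$ blocks of a grid meet $S$. The number $n$ of charts therefore satisfies

$$n\le\ell m^216^m,\qquad\ln n\le C(\lambda+P/\ell).$$

Assign to each region a chart that covers it and satisfies (9). For each chart $\chi$ that is used, let $F_\chi(u)$ be the maximum of $|u(R)|-\kappa'|\partial R|$ over its regions. This function is $\sqrt{2\alpha}$-Lipschitz. By (8) and (9), it is at most the sum of the $F_B$ over the blocks of the walk, so $\mathbf E^*F_\chi\le2(2m+1)\le CP$. For $F=\max_\chi F_\chi$, inequality (5) gives

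$$\mathbf E^*F\le CP+C\sqrt{\alpha(\lambda+P/\ell)}\le CP\sqrt\lambda,$$

because $\alpha\le P^2$ and $\alpha/\ell\le2P$.

Finally, $M$ and $\rho$ are nondecreasing. If $C_1$ is large enough, all the regions under consideration satisfy

$$\Lambda_1(w(R))|\partial R|\ge\kappa'|\partial R|+\mathbf E^*F+P.$$

Their contribution to $Y_{\alpha,S}$ is then at most $(F-\mathbf E^*F-P)_+$. By (4), its expectation is at most $2\sqrt{2\alpha}\,e^{-P^2/(4\alpha)}$. Summing over the powers of two $P>2\sqrt\alpha$ concludes. $\square$

**Proof of Theorem 1:** Let $n_1\ge n_2$ be the sides of $I$. By symmetry, assume $|R|\le|R'|$. Let $\alpha\le\alpha'$ be the powers of two with $\alpha\le|R|<2\alpha$ and $\alpha'\le|R'|<2\alpha'$.

Cover $I$ with tiles of side $s=\lceil\sqrt\alpha\rceil$. At most $4\theta|I|/\alpha$ tiles are needed, where $\theta=\max(1,s/n_2)$. Since $R$ and $R'$ are adjacent, both meet some tile enlarged by one pixel on each side. This enlarged tile $S$ has side at most $4\sqrt\alpha$.

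For each triple $(\alpha,\alpha',S)$ that occurs, regard

$$F=\max\left[|Z(R,R')|-\sqrt h\left(\frac{\Lambda_1(w)}w+\frac{\Lambda_1(w')}{w'}\right)\right]$$

as a function of the field, the maximum being over the corresponding pairs. It is 1-Lipschitz. Since $h\le|R|\le|R'|$,

$$F\le Y_{\alpha,S}/\sqrt\alpha+Y_{\alpha',S}/\sqrt{\alpha'},$$

and Lemma 4 gives $\mathbf E^*F\le C$.

Put $j=\lfloor\log_2(|I|/\alpha)\rfloor$ and

$$t_j^2=2\ln\frac{8(j+1)^3\theta|I|}{\alpha\delta}.$$

Given $\alpha$, there are $j+1$ values of $\alpha'$. By Lemma 1, we have $F<C+t_j$ for all triples, except with probability at most $\frac\delta2\sum_{j\ge0}(j+1)^{-2}<\delta$.

It remains to simplify $t_j$. Since $\ln(|I|/\alpha)\ge j\ln2$, the factor $(j+1)^3$ changes $t_j$ by at most a constant. Also $\alpha>h/2$. Moreover, $|\partial R|\ge2|R|/n_2$ and $|\partial R|\ge4\sqrt{|R|}$, so $\theta\le|\partial R|/\sqrt{|R|}$. Hence

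$$C+t_j\le\sqrt{2\ln\frac{|I|}{h\delta}}+C'\frac{|\partial R|}{\sqrt{|R|}}\le\sqrt{2\ln\frac{|I|}{h\delta}}+\sqrt2\,C'\frac{\sqrt h}{w},$$

where $C'$ is absolute and we used $h\ge|R|/2$. As $\rho\ge1$, we may take $C_0=C_1+\sqrt2\,C'$. $\square$

The resulting test merges $R$ and $R'$ if and only if $\Delta_i(R,R')<\tau$. On the event of Theorem 1, it has two properties, whatever rule selects the pairs. It accepts every merge inside a true region. It refuses every merge for which the averages of $\mathbf Ep_x$ over the two regions differ by at least $2\sigma T/\sqrt h$.

## 4 Optimality of the test

Call the image *fair* if each $p_{x,q}$ equals $0$ or $g/Q$ with probability $1/2$. It then consists of a single true region, and $\xi_{x,q}=\pm1/\sqrt Q$.

**Theorem 2** *For every $0<\varepsilon<1$ there is $K$ with the following property. Let $I$ be a fair square image, with any $Q\ge1$, and let $0<\delta\le1/2$. Let the integers $a\le a'\le|I|/K$ and the reals $w,w'$ satisfy*

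$$K\le w\le\frac{\sqrt a}K,\qquad K\le w'\le\frac{\sqrt{a'}}K,\qquad\ln\frac{|I|}{h\delta}\le\frac{Qa}K,$$

*where $h=aa'/(a+a')$. Let $\tau$ be given by (3). With probability greater than $\delta$, there are adjacent regions of areas $a$ and $a'$, with widths in $[w,(1+\varepsilon)w]$ and $[w',(1+\varepsilon)w']$, such that*

$$\Delta_i(R,R')\ge(1-\varepsilon)\tau.$$

Consider any threshold that depends only on areas and perimeters, is nondecreasing in the perimeters, and is valid for all pairs at risk $\delta$. By Theorem 2, it exceeds $(1-\varepsilon)\tau$ throughout this range.

To prove the theorem, we pierce two regions with holes chosen according to the noise. Call a finite nonempty set *simple* if both it and its complement in $\mathbb Z^2$ are 4-connected. We use two classical results.

- Tusnády's inequality (see [2]): a sum $\Sigma_n$ of $n$ fair signs, realised as the quantile transform of a standard normal variable $\gamma$, satisfies $|\Sigma_n-\sqrt n\gamma|\le2+\gamma^2/4$.
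- Talagrand's inequality [15]: a convex 1-Lipschitz function of independent fair signs exceeds its median by $t$ or more with probability at most $4e^{-t^2/16}$.

**Lemma 5** *Let $\xi$ be fair noise on $\mathbb Z^2$, and let $w$ exceed an absolute constant. There is an integer $s$ with $4\le s\le w/\lambda(w)$ such that, with probability at least $1/2$, a given square of side $s$ contains a simple set $A$ with*

$$s\le|\partial A|<2s,\qquad\xi(A)\ge\big(M(w)-C\rho(w)\big)|\partial A|.$$

**Proof:** Write $\lambda,\rho$ for $\lambda(w),\rho(w)$. Put $k=\lfloor w/\lambda^5\rfloor$, choose $j$ with $\lambda^2\le2^j<2\lambda^2$, and let $\ell=2^jk\le2w/\lambda^3$.

First, we compare $\xi$ with Gaussian noise. The entries of $\xi^{(j)}$ are independent normalised sums of $4^jQ$ signs. By Tusnády's inequality, this field has the law of $G+\zeta$, where the $\zeta_y$ are independent and symmetric, with $|\zeta_y|\le(2+G_y^2/4)/\lambda^2$.

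Given the values $|\zeta_y|$, the field $\zeta/\max|\zeta_y|$ on the square of side $k$ satisfies (1). Lemma 2 with $b=1$ gives

$$\mathbf E\|\zeta\|_k\le2M(k)\,\mathbf E\max|\zeta_y|\le C\lambda^{3/2}\cdot\lambda/\lambda^2=C\sqrt\lambda.$$

Lemma 3, with $O(\ln\lambda)$ doublings, gives $M(w)\le M(k)+C\rho$. Therefore

$$\mathbf E\|\xi\|_\ell\ge\mathbf E\|\xi^{(j)}\|_k\ge M(w)-C\rho.\tag{10}$$

Second, we pass to simple sets of short perimeter. Let $A$ attain $\|\xi\|_\ell$. Assign each edge of $\partial A$ to the column of its endpoint in $A$, so that each column receives at most $4\ell$ edges. Moving from left to right, cut the square whenever the current strip has received at least $\lambda\ell$ edges.

There are at most $|\partial A|/(\lambda\ell)$ cuts, and each adds at most $2\ell$ to the total perimeter. Each piece of $A$ has perimeter at most $(\lambda+6)\ell\le w/\lambda$. For one piece $A'$, the ratio $|\xi(A')|/|\partial A'|$ is at least $\|\xi\|_\ell/(1+2/\lambda)$.

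If $A'$ is disconnected, one of its components has at least the same ratio. If its complement has a finite component $H$, then $\partial A'$ is the disjoint union of $\partial H$ and $\partial(A'\cup H)$, so one of $H$ and $A'\cup H$ has at least the same ratio. Each such replacement shortens the perimeter and stays in the square. We end with a simple set of perimeter at most $w/\lambda$.

Finally, we fix the scale. For a power of two $s$ with $4\le s\le w/\lambda$, let $X_s$ be the maximum of $\xi(A)/|\partial A|$ over the simple subsets of a square of side $s$ with $s\le|\partial A|<2s$. Every simple set with such a perimeter fits in a square of side $s$. Thus $\|\xi\|_\ell/(1+2/\lambda)$ is bounded by the maximum of at most $2\ell^2\log_2w$ variables, each distributed as some $X_s$.

Each $X_s$ is a convex $\frac14$-Lipschitz function of the signs. Talagrand's inequality and a union bound give

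$$\frac{\mathbf E\|\xi\|_\ell}{1+2/\lambda}\le\max_s\operatorname{median}(X_s)+C\sqrt\lambda.$$

By (10) and $M(w)\le C\lambda^{3/2}$, some $X_s$ has median at least $M(w)-C\rho$. $\square$

**Proof of Theorem 2:** If the theorem fails for some $\varepsilon$, there is a sequence of counterexamples with $K\to\infty$. Passing to a subsequence, we may assume that $a'/a$ is bounded or tends to infinity. All asymptotics refer to this sequence. Put

$$P=a/w,\qquad L=\ln\frac{|I|}{h\delta},\qquad t=(1-\varepsilon/4)\sqrt{2L}.$$

Then $L\to\infty$, $L=o(Qa)$ and $\sqrt a=o(P)$. By (2), $\Lambda(w)\sim M(w)$ and $\Lambda(w')\sim M(w')$.

First, we build a template. Take a box of $n=\lceil\sqrt a\rceil$ columns and $2n$ rows, and number its pixels row by row from the bottom left. The set $\Pi_i$ of its first $i$ pixels is connected and has perimeter at most $6n$.

Let $s$ be given by Lemma 5. In the full rows of $\Pi_a$, place $\lceil4P/s\rceil$ disjoint square cells of side $s+2$. They fit, because $s=o(n)$ and their union $U$ has area $O(Ps)=O(a/\lambda(w))=o(a)$. Put $V=\Pi_a\setminus U$, so that $|V|\sim a$.

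Build a second box from $a',w'$ in the same way, with sets $U'$ and $V'$. Reflect it vertically and place it just below the first, with the left sides aligned.

Second, we choose a position for the template, looking only at copies of $V$ and $V'$. We use the binomial estimate

$$\ln\Pr[\Sigma_N\ge x\sqrt N]\sim-x^2/2\qquad(x\to\infty,\ x=o(\sqrt N)).$$

- If $a'/a$ is bounded, place disjoint copies of the whole template in $I$. Call a copy successful if $\xi(V)\ge t\sqrt h$ and $\xi(V')\le-t\sqrt h$.
- If $a'/a\to\infty$, tile the top left quarter of $I$ with copies of the first box, and examine them row by row from the top. Call a copy successful if $\xi(V)\ge t\sqrt h$. The second box attached to the first successful copy lies in $I$, below all the pixels examined so far.

Recall that $h/a+h/a'=1$, and that $h\sim a$ in the second case. In both cases, the copies succeed independently with probability $\beta=e^{-(1+o(1))t^2/2}$, and their number $N_0$ is at least a fixed multiple of $|I|/h=\delta e^L$. Hence $N_0\beta/\delta\to\infty$. Eventually, some copy succeeds with probability at least $1-e^{-4\delta}\ge3\delta/2$.

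Stop at the first success, and condition on everything examined. The other pixels remain independent and fair. The examined parts of the chosen template contribute at least $(1-o(1))t$ to $Z$.

Third, we pierce the holes. Apply Lemma 5 to $-\xi$ in the central square of side $s$ of each cell of $U$. Since $P/s\to\infty$, with conditional probability $1-o(1)$ at least $P/s$ cells contain a set as in the lemma. Take these sets one at a time, one per cell, for as long as their total perimeter is at most $P-6n$. Their union $H$ satisfies

$$P-6n-2s\le|\partial H|\le P-6n,\qquad-\xi(H)\ge(1-o(1))M(w)P.$$

Put $R=\Pi_{a+|H|}\setminus H$. Each hole is simple and is surrounded by the intact frame of its cell, so $R$ is connected. It has area $a$ and perimeter between $(1-o(1))P$ and $P$. Construct $R'$ likewise, with the opposite sign. The two regions are adjacent through their first pixels, and they have the required widths.

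Finally, we have

$$\xi(R)=\xi(V)-\xi(H)+\xi(U)+\xi(\Pi_{a+|H|}\setminus\Pi_a).$$

The last two terms each have conditional second moment at most $a$, since $H$ depends only on the noise in $U$. Their contribution to $Z$ thus has bounded second moment. The same holds for the corresponding terms of $R'$, and for $\xi(V')$ when $a'/a\to\infty$. As $T\to\infty$, all these contributions are $o(T)$ with conditional probability $1-o(1)$. In that event,

$$Z\ge(1-o(1))\left[t+\sqrt h\left(\frac{M(w)}w+\frac{M(w')}{w'}\right)\right]-o(T)\ge(1-\varepsilon/2)T.$$

So $\Delta_i\ge(1-\varepsilon)\tau$ with probability at least $(1-o(1))\,3\delta/2>\delta$. This is a contradiction. $\square$

Theorem 2 also shows why the perimeter is needed. Take $\varepsilon=\delta=1/2$, $w=w'=K$ and $a=a'=\lfloor|I|/K\rfloor$. In a large fair square image, with probability greater than $1/2$, some pair of these areas has $\Delta_i\ge c\,g^2h/Q^2$. A threshold that sees only areas must therefore be linear in $h$ there, as that of [8] is. The histogram threshold of [14] is $O(\ln|I|)$ for fixed $g$ and $Q$, and so cannot hold for all pairs at once.

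## 5 Practical computation

The test needs the area, the sum of grey levels and the perimeter of each region. The first two add under a merge. The perimeter satisfies

$$|\partial(R\cup R')|=|\partial R|+|\partial R'|-2f,$$

where $f$ is the number of pixel edges joining $R$ to $R'$.

The structure of Holm et al. [11, Theorem 3.1] performs any sequence of contractions in a planar graph in linear total time. It returns the current endpoints of an edge in constant time, and reports the edges that become loops, which gives $f$. With unit-cost arithmetic and a table of $M$, any algorithm that makes $O(|I|)$ tests, each designated by a pixel edge, therefore handles its tests and merges in $O(|I|)$ time and space. This includes a single scan of the image as in [8].

The table is needed for $k\le\lceil\sqrt{|I|}/4\rceil$. It does not depend on the image, and its cost is not counted above. It can be estimated by simulation, since $\|G\|_k$ is computable by minimum cuts and has variance at most $1/16$. Alternatively, (2) allows $\Lambda$ to be replaced by $C\lambda^{3/4}$, at the price of a constant factor.

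We have not optimised $C_0$, and we report no experiments. The term $C_0\rho$ is of lower order, but it may dominate on images of ordinary size. For these, Lemmas 1 and 2 give a simpler bound with no unspecified constant. If $I$ fits in a square of side $n$, then with probability at least $1-\delta$, all pairs of regions in one true region satisfy

$$|\bar R-\bar R'|\le\sigma\left(2M(n)+\tfrac14\sqrt{2\ln(1/\delta)}\right)\left(\frac1{w(R)}+\frac1{w(R')}\right).$$

Theorem 1 holds for all regions, but we do not claim that its constants are optimal outside the range of Theorem 2, in particular for regions that are nearly square or of bounded width.
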